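# Mining Cyclic Probabilistic Workflows from Task Totals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A workflow log says which task was performed, for which instance, and when. Often only periodic totals are available: one count per task, summed over many instances. We show that such totals determine the workflow. Our model extends the probabilistic workflows of Silva, Zhang and Shanahan with cycles and non-nested synchronization. Splits and joins may be hidden, records are lost at unknown rates, and the number of instances behind each total has an unknown distribution. We only need to know which count belongs to the end task. For almost all parameter values, a polynomial-time algorithm recovers the control flow, and the repetition probability of every loop, from the first three moments of the totals. Two moments are not enough. If each report covers a Poisson number of instances with mean λ, then order λ reports are sufficient and, in general, necessary.

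**Categories and Subject Descriptors:** G.3 [Mathematics of Computing]: Probability and Statistics

**General Terms:** Algorithms, Theory

**Keywords:** Workflow mining, aggregate data, identifiability, method of moments

## 1. MOTIVATION

An insurance office reports on each weekly cohort of claims. For one cohort it lists 412 inspections, 388 appraisals, 97 requests for correction and 301 payments. The report does not say which claims these were, in which order the work was done, or how many claims there were. Some work was never written down. Can a stack of such reports reveal whether inspection precedes appraisal, or which tasks are repeated after a correction?

It would seem not, since a sum has no memory of order. The question matters both to an analyst who has only totals and to an organization that publishes totals in the belief that they hide its procedures.

The probabilistic workflows of Silva, Zhang and Shanahan [12] suggest a way in. In their model any step can abort, and a task is executed only if a prerequisite was. They use the resulting dependencies, along with instance identifiers and timestamps, to learn acyclic nested graphs. But aborts also carry information about order. If $a$ precedes $b$, then once $b$ has happened, $a$ tells us nothing more about whether the instance will finish. If the two are parallel, it does.

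Cycles break this argument, because executions of $a$ and $b$ may come from different rounds of any of several enclosing loops. Our main observation is that the combined effect of all these loops is described by one straight line, which can be computed from the totals and subtracted.

Section 2 defines the model. Section 3 gives the identification theorem and the algorithm, and Section 4 determines how many reports are needed. Section 5 discusses earlier work. The proofs and an example are in the appendices.

## 2. APPROACH

We describe the allowed structures, their parameterization, the data, and the non-degeneracy condition that connects them.

### 2.1 WORKFLOW TREES

There are $N$ measurable tasks and a further, known, *end task* $e$. A *workflow tree* has one leaf for each of the $N$ tasks. We call its nodes *blocks* and identify a block with its set of tasks. An internal block has one of five types:

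- SEQ, with at least two children, performed in a given order;
- OR, with at least two mutually exclusive children;
- AND, with at least two parallel children;
- LOOP, with two children, the *body* and the *return*;
- NET, with $k\ge4$ children arranged in a prime partial order.

A *module* of a partial order is a subset such that each outside element is before all of it, after all of it, or incomparable to all of it. The order is *prime* if it has no module of size $2,\dots,k-1$. Every partial order decomposes into series, parallel and prime parts [5], so NET blocks allow arbitrary non-nested precedence constraints.

The *meet* of tasks $a,b$ is the smallest block containing both. We say that $a$ *precedes* $b$ if their meet is a SEQ or NET that puts the child of $a$ before the child of $b$. They are *parallel* if their meet is an AND, or a NET in which their children are incomparable.

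### 2.2 A PARAMETRIC MODEL

When a block $B$ is *called*, it begins a *run* with probability $\theta_B\in(0,1]$. Otherwise the call fails at once. A run succeeds or fails as follows, with fresh randomness for every decision.

- A leaf executes its task and succeeds.
- A SEQ or NET calls each child whose predecessors have all succeeded. It succeeds if all children do.
- An OR calls one child, choosing child $i$ with probability $\pi_i>0$. If the child succeeds, the run succeeds with probability $\phi_i>0$. Otherwise it fails.
- An AND calls all children. If their outcomes form the binary vector $y$, it succeeds with probability $\phi(y)$. The table $\phi$ is arbitrary, except that $\phi(0,\dots,0)=0<\phi(1,\dots,1)$.
- A LOOP calls its body. Whenever the body succeeds, the run succeeds with probability $\sigma>0$ and calls the return with probability $\rho>0$, where $\rho+\sigma\le1$. Whenever the return succeeds, the body is called again with probability $\tau>0$. In every other case the run fails.

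An *instance* calls the root, and executes $e$ if that call succeeds.

The SEQ, OR and AND blocks give the nested AO graphs of [12], with each join closing threads of one split. The parameters $\theta_B$ and $\phi$ describe hidden splits and joins. A measurable split or join is a task placed directly before or after the block.

We assume that trees are *reduced*: no SEQ is a child of a SEQ, no OR is a child of an OR, no body is a LOOP, and an AND that is a child of an AND has $\theta<1$. This only removes redundant descriptions, since two offending blocks can be merged. For example, LOOP(LOOP$(B,R),R'$) becomes LOOP($B$, OR$(R,R')$).

The *repetition probability* $t_B$ of a LOOP $B$ is the probability that a call of its body is followed by another in the same run.

### 2.3 REPORTS AND NOISE

Each execution of a task $i$, including $e$, is recorded independently with an unknown probability $\eta_i>0$. This is the one-sided measurement model of [12]. Let $X_i$ be the number of records of $i$ in one instance.

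A *report* is the sum $S$ of $V$ independent copies of the vector $X$. The *volume* $V$ is independent of these copies and is not observed. Its distribution is unknown, with positive mean and finite third moment. The data are independent, identically distributed reports.

Two features of this setting deserve comment. First, every branch contains a measurable task. If empty branches were allowed, skipping a task could be indistinguishable from losing its record. Second, $e$ has to be named. If the root is a SEQ ending in a task $b$, then $b$ and $e$ are always executed together and could trade places.

### 2.4 FAITHFULNESS

Let $h_a=E[X_aX_e]/E[X_a]$. This is the probability that $e$ is recorded in the instance of a randomly chosen execution of $a$.

If $a,b$ are parallel or one precedes the other, let $U$ count the pairs of executions of $a$ and $b$ that lie in the same run of their meet. Put $h_{ab}=E[UX_e]/E[U]$. A model is *faithful* if:

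- **(F1)** $h_a\ne h_b$ whenever $a$ precedes $b$ or their meet is a LOOP;
- **(F2)** $h_{ab}\notin\{h_a,h_b\}$ whenever $a$ and $b$ are parallel.

For every tree, almost all parameter values are faithful (Lemma 7). Some such condition is needed: if nothing can fail, then SEQ$(a,b)$, SEQ$(b,a)$ and AND$(a,b)$ produce the same counts.

## 3. LEARNING WORKFLOWS FROM TOTALS

**THEOREM 1.** *Consider two faithful models with the same tasks and end task, and with arbitrary recording rates and volume distributions. If their reports have the same moments up to order three, then they have the same workflow tree and the same repetition probabilities. Algorithm LearnFromTotals computes these from $O(N^2)$ moments, using $O(N^4)$ arithmetic operations, square roots and comparisons.*

The proof is in Appendix A.

### 3.1 MAIN ALGORITHM

We first remove the volume. Let $M_i,M_{ij},M_{ijk}$ be the factorial moments of a report. For instance, $M_{aab}=E[S_a(S_a-1)S_b]$. Let $\mu_i,\mu_{ij},\mu_{ijk}$ be the factorial moments of $X$, multiplied by $E[V]$. With $\gamma_2=M_{ee}/M_e^2$ and $\gamma_3=M_{eee}/M_e^3$, we have

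$$
\begin{aligned}
\mu_i&=M_i,\qquad \mu_{ij}=M_{ij}-\gamma_2\mu_i\mu_j,\\
\mu_{ijk}&=M_{ijk}-\gamma_2(\mu_{ij}\mu_k+\mu_{ik}\mu_j+\mu_{jk}\mu_i)-\gamma_3\mu_i\mu_j\mu_k .
\end{aligned}\tag{1}
$$

Next we form ratios in which the recording rates of $a$ and $b$ cancel:

$$
h_a=\frac{\mu_{ae}}{\mu_a},\quad
L_{ab}=\frac{\mu_{ab}}{\mu_a\mu_b},\quad
K_{ab}=\frac{\mu_{abe}}{\mu_a\mu_b},\quad
P_{ab}=\frac12\Big(\frac{\mu_{aab}}{\mu_a^2\mu_b}-L_{aa}L_{ab}\Big).\tag{2}
$$

The last two formulas are for $a\neq b$. On the diagonal we set $K_{aa}=h_aL_{aa}$ and $P_{aa}=L_{aa}^2/4$.

A *line* is a function $\ell(h)=\ell_0+\ell_1h$. We write $\ell_a$ for $\ell(h_a)$. The *residuals* of a pair with respect to $\ell$ are

$$
\begin{aligned}
L^\ell_{ab}&=L_{ab}-\ell_a-\ell_b,\\
K^\ell_{ab}&=K_{ab}-\ell_ah_b-\ell_bh_a,\\
P^\ell_{ab}&=P_{ab}-\ell_0L_{ab}-\ell_1K_{ab}+\ell_a\ell_b .
\end{aligned}
$$

Every block has a *context line*, and taking residuals with respect to it removes the effect of all loops around the block. The algorithm in Figure 1 descends the tree and computes these lines on the way. It starts with the set of all $N$ tasks and the zero line.

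```
Algorithm LearnFromTotals(B, g)
Input   B, the tasks of a block; g, its context line
Output  the subtree rooted at B

1. If B has one task, return that leaf
2. Label all pairs in B with respect to g
3. If all pairs are cyclic
4.    (Body, ℓ, t) ← SplitLoop(B, g)
5.    Return LOOP(LearnFromTotals(Body, g + t(ℓ − g)),
                  LearnFromTotals(B − Body, ℓ))
      with repetition probability t
6. If some kind separates B
7.    Its classes are the children. The type is OR, SEQ or AND
      according as the kind is exclusive, ordered or parallel
8. Else
9.    The type is NET. Two tasks share a child iff the smallest
      module containing both is not B
10. Call LearnFromTotals(C, g) for each child C, order the children
    of a SEQ or NET by the labels, and return the resulting tree
```
**Figure 1: Recovering a workflow from the statistics (2).**

### 3.2 ALGORITHM DETAILS

The *label* of a pair $(a,b)$ of distinct tasks is the first of the following that applies:

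- *cyclic*, if $P^g_{ab}\ne0$;
- *exclusive*, if $L^g_{ab}=0$;
- *before*, if $K^g_{ab}=h_bL^g_{ab}$;
- *after*, if $K^g_{ab}=h_aL^g_{ab}$;
- *parallel*, otherwise.

A *module* of $B$ is a subset such that every other task of $B$ has the same label towards all its members.

The *kind* of an unordered pair is its label, with two changes. *Before* and *after* merge into the kind *ordered*, and parallel pairs with different values of $L^g_{ab}$ have different kinds. A kind *separates* $B$ if $B$ can be cut into two non-empty parts so that every crossing pair has that kind. Its *classes* are the connected components of the graph formed by all other pairs.

Loops are handled in Figure 2, where the same terms apply to colours in place of kinds.

```
Algorithm SplitLoop(B, g)

1. For each pair a, b in B with h_a ≠ h_b
2.    Find the unique line ℓ for which the residuals L and K vanish
3.    If the residual P also vanishes, give the pair the colour ℓ
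4. Let ℓ be the colour that separates B
5. Let t be the least s ≥ 0 such that, for some a, b in B (possibly
   equal), the residual P with respect to g + s(ℓ − g) vanishes
6. Let Body be the class of ℓ that contains such a task a
7. Return (Body, ℓ, t)
```
**Figure 2: Splitting a loop. Step 5 solves one quadratic equation per pair.**

The analysis also gives a direct test. At any depth of loop nesting, two tasks of a faithful model are parallel if and only if

$$
(K_{ab}-h_aL_{ab})(K_{ab}-h_bL_{ab})+(h_a-h_b)^2P_{ab}\ne0. \tag{3}
$$

### 3.3 PRACTICAL IMPLEMENTATION

Given $n$ reports, substitute sample moments in (1). Divide all the resulting estimates by the sample mean $\bar S_e$, which is harmless by Lemma 1. Write each comparison in the algorithm as a sign test, and treat a tested quantity as zero if its absolute value is at most

$$\xi=(\bar S_e/n)^{1/4}.$$

This applies also to the discriminants in *SplitLoop*. If some step cannot be carried out, report failure. The procedure is consistent whenever $E[V^6]<\infty$ (Appendix B).

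If $V$ is Poisson with mean $\lambda$, then the means, covariances and third central moments of $S$ equal $\lambda E[X_i]$, $\lambda E[X_iX_j]$ and $\lambda E[X_iX_jX_k]$. In that case we estimate $\mu$ by the corresponding linear combinations of their sample versions, instead of using (1). The value of $\lambda$ is not needed.

## 4. THE PRICE OF AGGREGATION

A large report contains many instances. It is also close to Gaussian, which makes its third moments hard to estimate. The second effect dominates.

**THEOREM 2.** *Let the volume be Poisson with mean $\lambda\ge1$.*

*(a) For every faithful model and $\epsilon>0$ there is a constant $C$, independent of $\lambda$, such that the procedure of Section 3.3 returns the correct tree with probability at least $1-\epsilon$ whenever $n\ge C\lambda$.*

*(b) There are two faithful models with different trees whose reports have equal means and covariances for every $\lambda$. The total variation distance between their samples of $n$ reports is at most $C'\sqrt{n/\lambda}$, for an absolute constant $C'$.*

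The proof is in Appendix B. Thus order three in Theorem 1 cannot be lowered, and no method improves the dependence on $\lambda$ in (a). Counted in instances, the cost of aggregation is of order $\lambda^2$. The constant $C$ depends on the model, and may be large if tasks are rare or faithfulness nearly fails.

## 5. RELATED WORK

The closest work is [12], from which we take the model of aborts and lost records. Its identification theorem covers acyclic nested graphs. It uses an ordering oracle and an independence oracle, both computed from individual instances.

The Inductive Miner [9] rediscovers block-structured models with loops from ordered traces, and we borrow its strategy of recursive cuts. Leemans and Fahland [8] study which abstractions of such traces preserve the model. Blocks arranged in partial orders come from the POWL language [6]. Ferreira and Gillblad [3] drop instance identifiers but keep the order of events. Rabbat et al. [11] drop the order but keep the grouping into paths. Both fit Markov chains by expectation-maximization. We know of no earlier guarantee for recovering cyclic workflows from unordered counts, even with one report per instance.

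Lee et al. [7] show that trace distributions cannot distinguish concurrency from a choice among its serializations. There is no conflict with Theorem 1, because such a choice places the same task at several leaves.

Recovering structure from moments of sums is an established idea in network tomography [13, 14]. Achab et al. [1] estimate Hawkes networks from integrated cumulants up to order three, and observe that the third order breaks the symmetry between past and future. Their consistency theorem assumes that these cumulants identify the model. Recent work [2] recovers cumulants from batch totals for causal discovery and studies the resulting information loss. Accordingly, we do not claim novelty for passing from moments of sums to moments of summands. Our moment expansions are versions of Kac's formula [4], and the score argument in Appendix B is in the spirit of [10]. What is new is the context line, the identity (6), and their use in decomposing a cyclic workflow.

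## 6. CONCLUSION

When steps can abort, periodic task totals determine sequence, choice, parallelism and loops, without instance identifiers or timestamps. Third moments are necessary and sufficient, and the number of reports required grows linearly with their Poisson volume.

We have not evaluated the algorithm on real data. Other open directions are reports that cut instances at calendar boundaries, cycles with several entries or exits, and tasks that occur at several leaves.

## APPENDIX

## A. PROOF OF THEOREM 1

Lemma 1 removes the volume and the noise. Lemmas 2–4 compute the statistics of a pair, and Lemmas 5 and 6 show that the algorithm reads them correctly. All counts within an instance have finite moments, since the number of rounds in a run of a loop has a geometric tail.

**LEMMA 1.** *Equation (1) holds. The output of the algorithm does not depend on $\eta_a$ for $a\neq e$, and is unchanged if all the $\mu$'s are multiplied by one positive constant.*

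**Proof.** A factorial moment is the expected number of tuples of distinct records. Classifying tuples by which records share an instance gives (1), with $\gamma_2=E[V(V-1)]/E[V]^2$ and $\gamma_3=E[V(V-1)(V-2)]/E[V]^3$. Since $X_e\le1$, we have $\mu_{ee}=\mu_{eee}=0$. This gives the stated formulas for $\gamma_2$ and $\gamma_3$.

A tuple of distinct executions is recorded with probability equal to the product of its recording rates, so $\eta_a$ and $\eta_b$ cancel in (2). Multiplying the $\mu$'s by $v$ preserves $h$, divides $L$ and $K$ by $v$, and divides $P$ by $v^2$. If all lines are divided by $v$, the residuals scale in the same way. No decision changes, and neither does $t$. □

We therefore take $E[V]=1$ and $\eta_a=1$ for all $a\ne e$.

Let $\nu_B$ be the expected number of runs of block $B$ in an instance. In a single run of $B$, let $Y$ indicate success and let $Z_a$ count the executions of $a\in B$. Put

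$$q_B=E[Y],\qquad z_a=E[Z_a],\qquad c_a=E[Z_aY]/z_a .$$

These numbers are positive, and $\mu_a=\nu_Bz_a$. Put also $c_{ab}=E[Z_aZ_bY]/E[Z_aZ_b]$ when the denominator is positive. The block to which $z$ and $c$ refer will be clear from the context.

The counts do not depend on how parallel work is scheduled. We may thus generate an instance one call at a time, in an order *adapted to $B$*. At each AND above $B$, the child containing $B$ goes first. At each NET above $B$, the predecessors of that child go first, then the child itself, then the rest.

**LEMMA 2.** *In an order adapted to $B$, the distribution of what follows a run of $B$, given the past, depends only on the outcome $y$ of that run. Let $H_B(y)$ be the probability that $e$ is then recorded, and $\nu_BG_B(y)$ the expected number of later runs of $B$. For non-negative functions $U_1,\dots,U_k$ of a run,*

$$
E\sum_{r_1<\dots<r_k}U_1(r_1)\cdots U_k(r_k)=\nu_B^k\,E[U_k]\prod_{i<k}E[U_i\,G_B(Y)],\tag{4}
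$$

*where the sum is over runs of $B$. If the sum is multiplied by $X_e$, then $E[U_k]$ is replaced by $E[U_kH_B(Y)]$.*

**Proof.** Whenever a run of $B$ ends, each ancestor of $B$ is in the same state. At a SEQ or NET, exactly the predecessors of the active child have been processed, and they all succeeded. At an AND, no other child has been called. An OR or LOOP remembers only its active child. This proves the first claim.

Whether a run takes place is decided before its own randomness is drawn. So the expected sum of a function $U$ over all runs is $\nu_BE[U]$. Its expected sum over the runs following an outcome $y$ is $\nu_BG_B(y)E[U]$. Apply this to $r_k,r_{k-1},\dots,r_1$ in turn. For the last claim, first condition $X_e$ on the past at the end of run $r_k$. □

Extend $H_B$ and $G_B$ to affine functions on the real line. Taking $k=1$ gives $h_a=H_B(c_a)$ for every block $B$ containing $a$, and $h_{ab}=H_B(c_{ab})$ for the meet $B$ of $a$ and $b$.

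If $B$ is a LOOP, then $H_B$ is not constant, by (F1). We can therefore define a line $d_B$ by

$$d_B(H_B(c))=\frac{c}{\nu_Bq_B}.\tag{5}$$

For such a block, let $\alpha$ be the probability that a call of the body succeeds. Given that the body has just succeeded, let $\beta$ be the probability that the run eventually succeeds, and $\kappa$ the probability that the body is called again in this run. Then $q_B=\alpha\beta$ and $t_B=\alpha\kappa\in(0,1)$.

**LEMMA 3.** *Define context lines as follows. The root has the zero line. A child $C$ of $B$ has*

$$
g_C=\begin{cases}
g_B&\text{if }B\text{ is not a LOOP},\\
g_B+t_Bd_B&\text{if }C\text{ is the body of }B,\\
g_B+d_B&\text{if }C\text{ is the return of }B.
\end{cases}
$$

*Then $G_B=g_B\circ H_B$ for every block $B$.*

**Proof.** The root runs at most once, so its $G$ is zero. Assume the claim for $B$. Let $J(y)$ be the probability that the current run of $B$ succeeds, after a run of $C$ with outcome $y$. Then $H_C=H_B\circ J$.

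A run of $B$ contains on average $\nu_C/\nu_B$ runs of $C$. So later runs of $B$ contribute $G_B(J(y))=g_B(H_C(y))$ to $G_C(y)$. If $B$ is not a LOOP, nothing else contributes.

If $B$ is a LOOP, a new call of the body restarts the current run in distribution. If this happens with probability $p$, it adds $p/\nu_B$ to $G_C(y)$.

For the return, $p=y\tau$ and $J(y)=y\tau q_B$. The added term is $J(y)/(\nu_Bq_B)=d_B(H_C(y))$.

For the body, $p=y\kappa$ and $J(y)=y\beta$. The added term is $\alpha\kappa J(y)/(\nu_Bq_B)=t_Bd_B(H_C(y))$. □

We record a consequence, which we call *positivity*. If a LOOP $A$ contains $a$ and $b$, then $d_A(h_a)>0$ and $d_A(h_b)>0$ by (5). Also $d_A(h_{ab})\ge0$ when $h_{ab}$ is defined, because repeated use of $H_C=H_B\circ J$ puts $h_{ab}$ in $H_A([0,1])$.

**LEMMA 4.** *Let $a,b$ have meet $B$, which is a leaf if $a=b$. Let $\ell^*=g_B+d_B$ if $B$ is a LOOP, and $\ell^*=g_B$ otherwise. There is a weight $w\ge0$ such that, for every line $\ell$ and with $\delta=\ell^*-\ell$,*

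$$
\begin{aligned}
L^\ell_{ab}&=\delta_a+\delta_b+w,\\
K^\ell_{ab}&=\delta_ah_b+\delta_bh_a+wh_{ab},\\
P^\ell_{ab}&=\delta_a\delta_b+w\,\delta(h_{ab}).
\end{aligned}\tag{6}
$$

*If $B$ is a leaf, OR or LOOP, then $w=0$ and the terms containing $w$ are omitted. Otherwise $w>0$. If $B$ is an AND, then $w=1/\nu_B$. If $a$ precedes $b$, then $h_{ab}=h_b$.*

**Proof.** It suffices to treat $\ell=0$. The general case follows by substitution in the definition of the residuals.

*Case 1: $B$ is a leaf.* Equation (4) gives $L_{aa}=2G_B(1)=2g_B(h_a)$. The other two identities follow from the definitions of $K_{aa}$ and $P_{aa}$.

*Case 2: $B$ is a SEQ, OR, AND or NET.* Put

$$w=\frac{E[Z_aZ_b]}{\nu_Bz_az_b},\qquad \zeta=\frac{E\binom{Z_a}{2}}{\nu_Bz_a^2}.$$

The claims about $w$ follow from Section 2.2. If $a$ precedes $b$, then $Z_a$ is independent of $(Z_b,Y)$ given that the child of $b$ is called. Hence $c_{ab}=c_b$ and $h_{ab}=h_b$.

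Next, $E[Y\mid Z_a\ge j]$ and $E[Z_b\mid Z_a\ge j]$ are the same for all $j\ge1$ for which they are defined. To see this, generate the run in an order adapted to the leaf $a$. By Lemma 2, what follows the $j$th execution of $a$ has a fixed distribution. This covers $Y$, and it covers $Z_b$ unless $b$ precedes $a$. In that remaining case, $Z_b$ is independent of $Z_a$ given that the child of $a$ is called.

Since $Z_a=\sum_{j\geq1}1\{Z_a\ge j\}$ and $\binom{Z_a}2=\sum_{j\geq1}(j-1)1\{Z_a\ge j\}$, it follows that

$$
E\Big[\tbinom{Z_a}2Y\Big]=c_a\,E\tbinom{Z_a}2,\qquad
E\Big[\tbinom{Z_a}2Z_b\Big]=\frac{E[Z_aZ_b]}{z_a}\,E\tbinom{Z_a}2.\tag{7}
$$

Write $g=g_B$. An execution of $a$ lies in an earlier run of $B$ than an execution of $b$, in a later run, or in the same run. By (4) and Lemma 3,

$$L_{ab}=g_a+g_b+w,\qquad K_{ab}=g_ah_b+g_bh_a+wh_{ab}.$$

In the same way, $L_{aa}/2=g_a+\zeta$.

Now count triples made of an unordered pair of executions of $a$ and one execution of $b$. The table gives their expected numbers, divided by $\mu_a^2\mu_b$, as obtained from (4) and (7). Semicolons separate distinct runs, in chronological order.

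| Pattern | Contribution | Pattern | Contribution |
|---|---|---|---|
| $a;a;b$ | $g_a^2$ | $b;aa$ | $g_b\zeta$ |
| $a;b;a$ | $g_ag_b$ | $a;ab$ | $g_aw$ |
| $b;a;a$ | $g_bg_a$ | $ab;a$ | $w\,g(h_{ab})$ |
| $aa;b$ | $\zeta g_a$ | $aab$ | $\zeta w$ |

Adding the entries gives

$$\frac{\mu_{aab}}{2\mu_a^2\mu_b}=(g_a+\zeta)(g_a+g_b+w)+g_ag_b+w\,g(h_{ab}).$$

The first product is $L_{aa}L_{ab}/2$. Hence $P_{ab}=g_ag_b+w\,g(h_{ab})$.

*Case 3: $B$ is a LOOP.* No AND or NET has $a$ and $b$ in different children, so one order is adapted to both leaves. By Lemma 2, the future after an execution of $i\in\{a,b\}$ has a fixed distribution. Let $F_{ij}\mu_j$ be the expected number of executions of $j$ in that future. Counting tuples in chronological order gives

$$L_{aa}=2F_{aa},\qquad L_{ab}=F_{ab}+F_{ba},\qquad K_{ab}=F_{ab}h_b+F_{ba}h_a,$$

$$\frac{\mu_{aab}}{2\mu_a^2\mu_b}=F_{aa}F_{ab}+F_{ab}F_{ba}+F_{ba}F_{aa}.$$

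Thus $P_{ab}=F_{ab}F_{ba}$. It remains to show that $F_{ab}=\ell^*_a$ and $F_{ba}=\ell^*_b$. Later runs of $B$ contribute $g_B(h_a)$ and $g_B(h_b)$, respectively. For the current run, assume by symmetry that $a$ is in the body.

Let $u$ be the expected number of executions of $b$ in the rest of a run, given that the body has just succeeded. Then $\mu_b=\nu_B\alpha u$. After an execution of $a$, the current call of the body succeeds with some probability $p$, and $c_a=p\beta$. So the current run contributes

$$pu/\mu_b=c_a/(\nu_Bq_B)=d_B(h_a)$$

to $F_{ab}$.

After an execution of $b$, the body is called again in this run with some probability $p'$, and $c_b=p'q_B$. So the current run contributes $p'z_a/\mu_a=p'/\nu_B=d_B(h_b)$ to $F_{ba}$. □

Test (3) follows from (6) with $\ell=0$. The terms free of $w$ cancel, so the left side of (3) vanishes if $w=0$. Otherwise put $x=h_{ab}-h_a$ and $y=h_{ab}-h_b$. The left side equals

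$$w(x-y)\big[\ell^*_ay-\ell^*_bx+\ell^*(h_{ab})(x-y)\big]+w^2xy.$$

The bracket vanishes because $\ell^*$ is affine. By Lemma 4 and (F2), $w^2xy\ne0$ exactly for parallel pairs.

In the next two lemmas, a *cross pair* of a block is a pair of tasks from different children. The cross pairs of a block form a connected graph on its tasks. Any two cuts of a set have a common crossing pair, so at most one kind, and at most one colour, can separate it.

**LEMMA 5.** *Let $B$ be an internal block and $g=g_B$. All pairs in $B$ are labelled cyclic if and only if $B$ is a LOOP. Otherwise, Steps 6–10 of LearnFromTotals find the type of $B$, its children, and their order.*

**Proof.** Suppose $a$ and $b$ lie in a common LOOP $A\subseteq B$. By Lemma 3, $\delta=\ell^*-g$ is a non-empty positive combination of the lines $d_A$ of such loops. Positivity and (6) give $P^g_{ab}>0$.

If there is no such loop, then $\delta=0$, and the residuals $(L^g,K^g,P^g)$ are $(w,wh_{ab},0)$. By Lemma 4, (F1) and (F2), the label is the true relation of the pair. This proves the first claim, and shows that the labels give the correct order.

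For later use, note that the comparability and incomparability graphs of a prime order are both connected. Otherwise the order would be a parallel or series composition of two parts, one of which would be a module of size between 2 and $k-1$. So the ordered cross pairs of a NET connect all its tasks, and so do the parallel ones.

*Case 1: $B$ is a SEQ, OR or AND.* All its cross pairs have one kind, which therefore separates $B$. Each class lies within a child. We check that each internal child $C$ is connected by pairs of other kinds.

- If $C$ is a LOOP, its pairs are cyclic.
- If $C$ is a NET, one of the two connected families above avoids the kind of $B$.
- Otherwise the cross pairs of $C$ have a different kind, because the tree is reduced. For an AND within an AND, this holds because $1/\nu_C=1/(\theta_C\nu_B)>1/\nu_B$.

So the classes are exactly the children.

*Case 2: $B$ is a NET.* Every cut is crossed by an ordered pair and by a parallel pair, so no kind separates $B$. Each child is a module of $B$.

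Let $D$ be a module of $B$ that meets at least two children. The children it meets form a module of the order, so it meets all of them. If some task lay outside $D$, its child would have the same relation to all $k-1$ other children. These would form a module, contradicting primality. So $D=B$, which justifies Step 9. □

**LEMMA 6.** *If $B$ is a LOOP, then SplitLoop$(B,g_B)$ returns the body of $B$, the line $g_B+d_B$, and $t_B$.*

**Proof.** When $h_a\ne h_b$, the equations $L^\ell_{ab}=K^\ell_{ab}=0$ determine $\ell_a$ and $\ell_b$, and hence the line. Put $\ell=g_B+d_B$. By (6) and (F1), every cross pair of $B$ has colour $\ell$. So $\ell$ is the separating colour.

We show that the body is one class. This is clear if it is a leaf. Otherwise consider a cross pair of the body. The body is not a LOOP, so $\delta=\ell^*-\ell=-(1-t_B)d_B$, and $\delta_a\delta_b>0$ by positivity. Write $\delta(h)=\delta_0+\delta_1h$. By (6),

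$$\delta_0L^\ell_{ab}+\delta_1K^\ell_{ab}=2\delta_a\delta_b+w\,\delta(h_{ab})=P^\ell_{ab}+\delta_a\delta_b .$$

The three residuals cannot all vanish, so this pair does not have colour $\ell$. Such pairs connect the body.

Finally, take any $a,b\in B$, possibly equal. Let $t_0=t_B$ if both are in the body, and $t_0=1$ otherwise. By Lemma 3,

$$\ell^*-(g_B+sd_B)=(t_0-s)d_B+\sum_A\omega_Ad_A,$$

where $\omega_A\ge0$ and $A$ ranges over the loops properly inside $B$ that contain $a$ and $b$. By positivity and (6), the residual $P$ is positive for all $s<t_0$. At $s=t_B$ it vanishes for every pair whose meet is the body, taking $a=b$ if the body is a leaf. Since $t_B<1$, the least root is $t_B$, and only pairs within the body attain it. □

We now prove the theorem. The first call receives the root and its context line. By Lemmas 3, 5 and 6, a call with a correct block and line finds the correct type, children and repetition probability, and passes correct lines to the children. Induction shows that the output is correct. The algorithm reads only the $O(N^2)$ moments required by (1) and (2), which proves identifiability.

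There are $O(N)$ calls. A separating kind or colour occurs on some pair containing any fixed task. So there are at most $N$ candidates, each checked in $O(N^2)$ steps. The smallest module containing a pair is found in $O(N^2)$ steps, by repeatedly adding tasks that distinguish two of its members. Hence each child of a NET costs $O(N^3)$, and there are $O(N)$ children in all. The total is $O(N^4)$. **Q.E.D.**

**LEMMA 7.** *For a fixed tree, the unfaithful parameter values have Lebesgue measure zero.*

**Proof.** The quantities $h_a$ and $h_{ab}$ are rational functions of the parameters, since loops contribute only geometric sums and their derivatives. They are continuous on the convex parameter set, including points where the tree is not reduced. It suffices to find, for each required inequality, one point where it holds.

Let $B$ be the meet of $a$ and $b$, and let $C$ be its child containing $b$. If $B$ is a LOOP, name the tasks so that $C$ is the body. Set $\theta_C=1/2$, and set all other $\theta$'s, all $\phi_i$ and all $\tau$ to 1. Let $\rho=\sigma=1/2$ in every loop, and let every AND succeed exactly when all its children do. Then $H_B(0)=0<H_B(1)$, so $H_B$ is injective.

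If $a$ precedes or is parallel to $b$, then $c_a=1/2$ and $c_b=c_{ab}=1$. If $B$ is a LOOP, then $c_a=c_b/2$. This gives (F1) and $h_{ab}\ne h_a$. Exchanging $a$ and $b$ gives the other half of (F2). □

## B. PROOF OF THEOREM 2

**Part (a).** Fix the model and run the algorithm on the exact input $\mu/\mu_e$, which does not depend on the volume. This is a finite sequence of arithmetic operations, square roots and sign tests. It divides only by non-zero numbers, and takes square roots only of discriminants that tested positive. Along this sequence, each tested quantity is a smooth function of the input near its true value.

Suppose the input has a sufficiently small error $\Delta$. As long as the outcomes of the tests agree with the exact run, each tested quantity has error at most $C_1\Delta$, where $C_1$ depends only on the model. Let $m_0$ be the least non-zero absolute value tested in the exact run. If

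$$C_1\Delta<\xi<m_0/2,$$

then by induction all tests agree, and the output tree is correct.

For a fixed volume distribution with $E[V^6]<\infty$, we have $\Delta=O_P(n^{-1/2})$, while $\xi$ is of order $n^{-1/4}$. This gives the consistency claimed in Section 3.3.

For Poisson volumes, every cumulant of $S$ is $\lambda$ times a moment of $X$. So $D=S-E[S]$ satisfies $E\|D\|^{2k}=O(\lambda^k)$, uniformly in $\lambda\ge1$. By Chebyshev's inequality, a sample moment of $D$ of order $k\le3$ has error $O_P(\lambda^{k/2}/\sqrt n)$. Centring at the sample mean instead of $E[S]$ changes it by at most the same order.

Since $\bar S_e/\lambda=E[X_e]+O_P((\lambda n)^{-1/2})$, we obtain $\Delta=O_P(\sqrt{\lambda/n})$, while $\xi$ is of order $(\lambda/n)^{1/4}$. Both statements are uniform in $\lambda$. The displayed condition therefore holds with probability at least $1-\epsilon$ once $n/\lambda$ exceeds a constant.

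**Part (b).** Both models have the form OR$(B,r)$, where $r$ is a task. The root always runs and chooses each branch with probability 1/2. In both models $\phi_r=\eta_e=1/2$. The AND below succeeds exactly when both its children do.

| $B$ | $\theta_B$ | $\theta_a$ | $\theta_b$ | $\theta_r$ | $\phi_B$ | $\eta_a$ | $\eta_b$ | $\eta_r$ |
|---|---|---|---|---|---|---|---|---|
| SEQ$(a,b)$ | 1 | 1/2 | 1/2 | 1/2 | 1/2 | 1/8 | 1/4 | 1/4 |
| AND$(a,b)$ | 1/2 | 1/2 | 1/4 | 5/8 | 1 | 1/4 | 1/2 | 1/5 |

All counts in an instance are binary. Write $m_{ab}=E[X_aX_b]$, and similarly for other moments. Both models give

$$m_a=m_b=\tfrac1{32},\quad m_r=\tfrac1{16},\quad m_e=\tfrac3{32},\quad m_{ab}=m_{ae}=\tfrac1{256},\quad m_{be}=\tfrac1{128},\quad m_{re}=\tfrac1{64}.$$

Moments involving $r$ together with $a$ or $b$ vanish. The only remaining moment, $m_{abe}$, is $2^{-10}$ in the first model and $2^{-9}$ in the second. So the means and covariances of the reports agree. Both models are faithful: $h_a=1/8$ and $h_b=1/4$, and in the second model $h_{ab}=1/2$.

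For $u\in[0,1]$, draw each instance from the second model with probability $u$, and from the first otherwise. The generating function $\Psi_u(x)=E_u\prod_ix_i^{S_i}$ of a report satisfies

$$\partial_u\Psi_u=2^{-10}\lambda\,(x_a-1)(x_b-1)(x_e-1)\,\Psi_u .\tag{8}$$

For each $i\in\{a,b,e\}$, an instance of either model records $i$ and nothing else with probability at least some constant $p>0$. By Poisson splitting, a report is the sum of three independent Poisson$(p\lambda)$ variables $W_a,W_b,W_e$, placed in those coordinates, and an independent remainder.

Each of them satisfies $E[(W_i/(p\lambda)-1)x^{W_i}]=(x-1)E[x^{W_i}]$. So (8) says that $\partial_u\Pr_u(S=s)=E_u[R\,1\{S=s\}]$ for every vector $s$, where

$$R=2^{-10}\lambda\prod_{i\in\{a,b,e\}}\Big(\frac{W_i}{p\lambda}-1\Big),\qquad E[R]=0,\qquad E[R^2]=\frac{2^{-20}}{p^3\lambda}.$$

For any event $\mathcal E$ determined by $n$ independent reports, the product rule and the Cauchy–Schwarz inequality give

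$$\big|\partial_u\Pr\nolimits_u(\mathcal E)\big|=\big|E_u[(R_1+\dots+R_n)1_{\mathcal E}]\big|\le2^{-10}p^{-3/2}\sqrt{n/\lambda}.$$

Integrating over $u\in[0,1]$ proves the bound. **Q.E.D.**

## C. AN ALGORITHMIC EXAMPLE

Inspection $a$ and appraisal $b$ run in parallel, and both must succeed. The claim is then either paid, or sent back through a correction $r$, with equal probability. The tree is LOOP(AND$(a,b),r$). Let $\theta_a=1/2$ and $\theta_b=2/3$, with no other source of failure. Take $\eta_e=E[V]=1$ for readability.

Whatever the other recording rates and the distribution of $V$, equations (1) and (2) give $h_a=2/5$, $h_b=3/10$, $h_r=1/5$, and

| Pair | $L$ | $K$ | $P$ |
|---|---|---|---|
| $a,b$ | 17/12 | 7/10 | 1/2 |
| $a,r$ | 3 | 4/5 | 2 |
| $b,r$ | 5/2 | 3/5 | 3/2 |

With respect to the zero line all pairs are cyclic, so the root is a LOOP. The pairs $(a,r)$ and $(b,r)$ receive the colour $\ell(h)=5h$, and $(a,b)$ does not. The classes are $\{a,b\}$ and $\{r\}$.

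Along the lines $s\ell$, the residual $P$ of $(a,b)$ is $(6s-1)(s-1)/2$. The pairs $(a,a)$ and $(b,b)$ also have their first root at $1/6$, while pairs involving $r$ have their only root at 1. So the body is $\{a,b\}$, the repetition probability is $1/6$, and the context line of the body is $g(h)=5h/6$.

With respect to $g$, the pair $(a,b)$ has $P^g=0$, $L^g=5/6$ and $K^g=1/2$. The ratio $K^g/L^g=3/5$ differs from both $h_a$ and $h_b$. The pair is parallel, and the algorithm returns LOOP(AND$(a,b),r$).
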